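# The Canonical Stratification of the Set of Equivalent Linear Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The weight vectors for which a linear neural network computes a given matrix $W$ form a real algebraic variety, the *fiber* of $W$. Shewchuk and Bhattacharya showed that prescribing the ranks of all partial products cuts the fiber into analytic manifolds, and they determined the dimensions and incidences of those manifolds. In general, their stratification makes unnecessary cuts. We find the coarsest stratification possible, for every depth, every choice of widths, and every $W$. Its strata are analytic manifolds with explicit dimensions and incidences, and the fiber is locally an analytic product along each one. Adjoining strata always differ in the local homeomorphism type of the fiber. Hence the topological, Whitney, and analytic notions of a canonical stratification coincide for these varieties.

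The stratification can be read from the network's barcode. We count the connected components of each stratum, identify the points where the fiber is a manifold, and extend the stratification to a class of networks with skip connections. We also list all the irreducible components of the fiber with their dimensions, solving a problem raised by Pepin Lehalleur and Rimányi and by Koncki and Rimányi.

**Keywords:** linear neural network, Whitney stratification, intrinsic stratification, persistence barcode, Smith theory, irreducible component

## 1 Introduction

A *linear neural network* multiplies its input by matrices $W_1, W_2, \ldots, W_L$ in turn, so it computes the matrix
$$\mu(W_L,\ldots,W_1)=W_L\cdots W_2W_1 .$$
Many choices of weights give the same product $W$. Together they form the fiber $\mu^{-1}(W)$, an algebraic variety that is usually singular. Shewchuk and Bhattacharya [13] partition the fiber according to the ranks of all the products $W_k\cdots W_{i+1}$. Their main theorem says that the parts of this *rank stratification* are analytic manifolds. They also compute the dimension of each part and determine which parts lie in the closures of which others.

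A change of rank, however, need not change the shape of the fiber. Take $W=0$, let $W_1$ be a column vector in $\mathbb R^2$, let $W_2$ be a $2\times2$ matrix, and let $W_3$ be a row vector. The hypersurface $W_3W_2W_1=0$ in $\mathbb R^8$ has sixteen rank strata. Six strata suffice:

- three strata on which $W_1=0$ and $W_3=0$, one for each rank of $W_2$;
- the stratum on which $W_1\ne0$, $W_2W_1=0$, and $W_3=0$;
- its mirror image, on which $W_3\ne0$, $W_3W_2=0$, and $W_1=0$;
- everything else, which is the smooth locus.

The rank of $W_2$ matters in the first item and nowhere else. Our goal is to decide, for every fiber, which ranks matter where.

Whitney [18] showed that varieties have stratifications satisfying his regularity conditions. By the theory of Thom and Mather [10], the local topology of a variety is constant along each connected stratum of such a stratification. One may ask for the coarsest stratification along which a variety is topologically trivial [8], or Whitney regular [14], or analytically trivial. These requirements differ in general. Briançon and Speder [4] separated the first from the second, and Whitney's family of four lines with varying cross-ratio separates the second from the third. Nanda [11] computes a homological version for a given cell complex. For the fibers of $\mu$, we show that one explicit stratification answers all three questions.

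Trager, Kohn, and Bruna [16] counted the connected components of the fiber. Pepin Lehalleur and Rimányi [12] placed the rank stratification within the theory of quiver representations, where the closure order goes back to Abeasis and Del Fra [1]. They found the dimension of the fiber and the number of its top-dimensional irreducible components. Koncki and Rimányi [9] described those components, and Terpai [15] gave another approach to counting them. For square matrices of a single size, the components of $\mu^{-1}(0)$ are indexed by compositions of that size; see [6, Proposition 4.3]. Both [12] and [9] point out the problem of finding the number and dimensions of all the components for general widths. We solve it in Section 8.

## 2 Notation

We mostly follow the notation of [13]. The network has layers of units numbered $0,\ldots,L$, with widths $d_0,\ldots,d_L\ge1$. Layers $1,\ldots,L-1$ are *hidden*. A weight vector is $\theta=(W_L,\ldots,W_1)\in\mathbb R^{d_\theta}$, where $W_j\in\mathbb R^{d_j\times d_{j-1}}$. For $k\ge i$ let $W_{k\triangleleft i}=W_k\cdots W_{i+1}$, which is the identity if $k=i$. The *rank list* $r$ of $\theta$ consists of the numbers $r_{k\triangleleft i}=\operatorname{rk}W_{k\triangleleft i}$. Rank lists are ordered entry by entry.

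Fix a $d_L\times d_0$ matrix $W$ of rank $\rho\le\min_jd_j$, and put
$$F=\mu^{-1}(W),\qquad D=d_\theta-\rho\,(d_L+d_0-\rho).$$
Let $\mathcal R$ be the set of rank lists that occur on $F$, and let $S_r\subseteq F$ be the set of points with rank list $r$. Every point close enough to a point of $S_r$ has rank list at least $r$.

A *barcode* is a finite family of nonempty integer intervals in $[0,L]$, called *bars*. Copies of one interval count as different bars. The copies of $[0,L]$ are *full*. We write $B_j$ for the set of bars that contain $j$.

A *link* is an ordered pair of bars $P=[h,k]$, $Q=[i,l]$ with $h<i\le k+1\le l$. Its *move* replaces $P$ and $Q$ by $P\cup Q$ and $P\cap Q$, discarding the latter if it is empty.

We use three known facts, proved in [13, Sections 4, 5, 7–9 and Appendix A]; see also [1, 12].

**(F1)** Every $\theta$ has a barcode and *flow bases* $\{e_{P,j}:P\in B_j\}$ of the spaces $\mathbb R^{d_j}$, such that $W_je_{P,j-1}$ equals $e_{P,j}$ if $j\in P$ and $0$ otherwise. Thus $r_{k\triangleleft i}=|B_i\cap B_k|$. The barcode and the rank list determine each other. The barcodes occurring on $F$ are those with $|B_j|=d_j$ for all $j$ and exactly $\rho$ full bars.

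**(F2)** Each $S_r$ is an analytic submanifold of dimension $D-\lambda(r)$, where $\lambda(r)$ is the number of links.

**(F3)** The closure of $S_z$ is $\bigcup_{r\le z}S_r$. If $r\le z$ in $\mathcal R$, then a sequence of moves leads from $r$ to $z$.

By (F1), the move of $(P,Q)$ adds one to $r_{t\triangleleft s}$ for $s\in P\setminus Q$ and $t\in Q\setminus P$, and it changes no other rank. It stays in $\mathcal R$ unless $P\cup Q=[0,L]$.

Let $G$ be the group of tuples $(g_L,\ldots,g_0)$ of invertible matrices with $g_LW=Wg_0$. It acts linearly by $W_j\mapsto g_jW_jg_{j-1}^{-1}$ and preserves $F$. Sending flow bases to flow bases shows that its orbits on $F$ are the rank strata.

Two points of $F$ have *homeomorphic germs* if a homeomorphism between open neighborhoods in $F$ sends one point to the other. They have *analytically equivalent germs* if this homeomorphism can be taken to be the restriction of an analytic diffeomorphism between open sets of $\mathbb R^{d_\theta}$.

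A partition of a Euclidean space is *trivial at* $\theta$ if there is an analytic chart $U\cong U_1\times U_2$ centered at $\theta$, with $U_1$ and $U_2$ open boxes, in which every part has the form $U_1\times Y$ and the part containing $\theta$ is $U_1\times\{0\}$. For a partition of $F$, we count the complement of $F$ as one more part.

## 3 A Summary of the Results

A *relay* is a set of bars that covers $[0,L]$ and has no proper subset that does so. It is a route from the input to the output that would carry a signal if each bar were joined to the next. A link is *essential* if its two bars belong to a common relay. Otherwise it is *idle*. We use the same words for moves, and we write $\lambda^{\rm ess}(r)$ for the number of essential links.

Call $B_j$ *minimal* if no $B_i$ is a proper subset of it. Layer $j$ is a *neck* if $B_j$ is minimal or $j\in\{0,L\}$. In terms of matrices, a hidden layer is a neck unless a narrower earlier layer maps injectively into it, or it maps onto a narrower later layer.

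Our central result (Theorem 10) is that for $r\le u$ in $\mathcal R$, the following statements are equivalent.

- **A.** The points of $S_r$ and $S_u$ have homeomorphic germs.
- **B.** They have analytically equivalent germs.
- **C.** $r_{t\triangleleft s}=u_{t\triangleleft s}$ for all necks $s\le t$ of $r$.
- **D.** A sequence of idle moves leads from $r$ to $u$.

Starting from $r$, perform idle moves until none remains. The outcome $\hat r$, the *saturation* of $r$, does not depend on the choices made (Lemma 6). A rank list $z$ with no idle link is *saturated*, and its *canonical stratum* is
$$C_z=\bigcup_{\hat r=z}S_r .$$

Theorem 11 shows that the canonical strata retain the properties that [13] proves for the rank strata. They are analytic manifolds, the dimension of $C_{\hat r}$ is $D-\lambda^{\rm ess}(r)$, and their closure order is the order of saturated rank lists. Moreover, they form a locally trivial Whitney stratification, and they are optimal: every connected subset of $F$ along which the local topology is constant lies in one canonical stratum.

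The main difficulty is to show that A implies C, because a homeomorphism need not respect ranks, smoothness, or the action of $G$. In Section 6 we extract a homological consequence of A. Smith theory transfers that consequence to the subnetwork spanned by one relay, where the fiber is locally a union of coordinate hyperplanes and the homology is easy to compute.

Section 7 also identifies the manifold points of $F$ and counts the connected components of each $C_z$. Section 8 lists the irreducible components of $F$. Section 9 treats networks in which each layer feeds an arbitrarily long run of the layers that follow it. We do not treat arbitrary patterns of skip connections, and we do not compare germs at incomparable saturated rank lists.

## 4 Necks, Relays, and Idle Moves

We begin with three observations. The inclusion $B_i\subseteq B_j$ holds exactly when the rank between layers $i$ and $j$ equals $d_i$, and it is proper exactly when also $d_i<d_j$. Because bars are intervals, $B_i\subseteq B_j$ implies $B_i\subseteq B_m$ for every $m$ between $i$ and $j$. Finally, every $B_j$ includes a minimal $B_f$, and $f$ is then a neck.

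The first lemma says that between two consecutive necks, the network first embeds and then projects.

**Lemma 1.** *Let $s<t$ be consecutive necks. There is an index $j\in[s+1,t]$ such that $B_s\subsetneq B_m$ for $s<m<j$, and $B_t\subsetneq B_m$ for $j\le m<t$. In particular, $W_{j-1\triangleleft s}$ is injective and $W_{t\triangleleft j}$ is surjective.*

*Proof.* Let $s<m<t$. As $m$ is not a neck, some minimal $B_f$ is a proper subset of $B_m$. Either $f\le s$ or $f\ge t$. If $f\le s$, then $B_f\subseteq B_s$. Equality holds, because either $s=0=f$ or $B_s$ is minimal. Symmetrically, $f\ge t$ gives $B_f=B_t$. So one of $B_s$ and $B_t$ is both minimal and a proper subset of $B_m$.

If $B_t$ is not minimal, take $j=t$. Otherwise, take the least $j\in[s+1,t]$ with $B_t\subseteq B_j$. For $s<m<j$, only $B_s\subsetneq B_m$ is possible. For $j\le m<t$ we have $B_t\subseteq B_m$, and the inclusion is proper because $m$ is not a neck. ∎

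Each bar of a relay has a *private layer*, which lies in no other bar of the relay. So the bars of a relay can be listed as $R_1,\ldots,R_m$ with both endpoints strictly increasing. Consecutive bars form links, since the relay covers $[0,L]$. Nonconsecutive bars do not, since their union would then include a bar listed between them.

**Lemma 2.** *A link $(P,Q)$ is essential if and only if $P\setminus Q$ and $Q\setminus P$ each contain a neck. Equivalently, a move is idle if and only if it changes no rank between necks.*

*Proof.* Suppose $P$ and $Q$ belong to a relay. Let $j$ be a private layer of $P$, and let $s$ be a neck with $B_s\subseteq B_j$. Some bar of the relay contains $s$. Any such bar contains $j$, so it is $P$. Hence $s\in P\setminus Q$. The same argument applies to $Q$.

Conversely, let $s\in P\setminus Q$ and $t\in Q\setminus P$ be necks, where $P=[h,k]$ and $Q=[i,l]$. Consider a layer $j<h$. Then $0<s<t$, so $s$ is hidden and $B_s$ is minimal. As $P\in B_s\setminus B_j$, minimality gives $B_j\not\subseteq B_s$. So some bar contains $j$ but not $s$, and this bar lies entirely to the left of $s$. Symmetrically, every layer $j>l$ is in a bar that lies entirely to the right of $t$.

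These bars, together with $P$ and $Q$, cover $[0,L]$. Among them, only $P$ contains $s$ and only $Q$ contains $t$. A minimal subcover is therefore a relay containing $P$ and $Q$. ∎

Let $I(r)$ be the set of all $u\in\mathcal R$ such that $u\ge r$ and $u_{t\triangleleft s}=r_{t\triangleleft s}$ for all necks $s\le t$ of $r$.

**Lemma 3.** *Every $u\in I(r)$ has the same necks as $r$, so $I(u)=\{v\in I(r):v\ge u\}$. The members of $I(r)$ are exactly the rank lists that can be reached from $r$ by idle moves.*

*Proof.* A proper inclusion $B_i\subsetneq B_j$ persists when ranks increase. So every neck of $u$ is a neck of $r$.

Suppose a hidden neck $j$ of $r$ is not a neck of $u$, so that $B_i\subsetneq B_j$ holds for $u$ and some $i$. Choose a neck $f$ of $r$ such that $B_f\subseteq B_i$ holds for $r$, and hence for $u$. Then $B_f\subsetneq B_j$ holds for $u$. But $r$ and $u$ have the same rank between $f$ and $j$, so it holds for $r$ as well. This is a contradiction, and the first claim follows.

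Idle moves stay in $\mathcal R$, because $0$ and $L$ are necks. By Lemma 2 and the first claim, a sequence of idle moves from $r$ stays in $I(r)$. Conversely, let $u\in I(r)$, and take a sequence of moves from $r$ to $u$ by (F3). All its rank lists lie in $I(r)$, so they have the same necks and the same ranks between necks. By Lemma 2, every move in the sequence is idle. ∎

## 5 Idle Moves Preserve the Local Geometry

### 5.1 A Criterion for Triviality

The following lemma is the usual slice argument for group actions. We state it without a group so that we can use it again in Section 9.

**Lemma 4.** *Consider a partition of a Euclidean space in which the part $M$ containing $\theta$ is an analytic submanifold. Let $\phi(a,\xi)$ be an analytic map, defined for $a$ near $0\in\mathbb R^m$ and $\xi$ near $\theta$. Suppose that $\phi(0,\xi)=\xi$, that $\phi(a,\xi)$ lies in the same part as $\xi$, and that $a\mapsto\phi(a,\theta)$ is a submersion into $M$ at $0$. Then the partition is trivial at $\theta$.*

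*In particular, the rank stratification of any fiber is trivial at each of its points.*

*Proof.* Restrict $a$ to a subspace that the differential maps isomorphically onto $T_\theta M$. Restrict $\xi$ to $\theta+N$, where $N$ is a complement of $T_\theta M$. By the inverse function theorem, $\phi$ becomes a chart, and every part is a product in this chart. The point $\theta$ is isolated in $M\cap(\theta+N)$, so $M$ becomes $U_1\times\{0\}$ once the chart is small enough.

For the rank stratification, let $\phi$ be the action of $G$ in coordinates near the identity. The orbit map $G\to S_r$ is surjective and has constant rank, so it is a submersion. ∎

### 5.2 Contracting a Network to its Necks

Let $\theta\in S_r$, and let $E=\{0=j_0<\cdots<j_p=L\}$ be its set of necks. The *contracted network* has layers $E$ and widths $d_{j_0},\ldots,d_{j_p}$. Define a map from our weight space to its weight space by
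$$\pi(W_L,\ldots,W_1)=(W_{j_p\triangleleft j_{p-1}},\ldots,W_{j_1\triangleleft j_0}).$$
Let $F'$ be the fiber of $W$ in the contracted network, and let $S'$ be the rank stratum of $F'$ that contains $\pi(\theta)$. Then $F=\pi^{-1}(F')$. The set $M=\pi^{-1}(S')$ consists of the points of $F$ whose ranks between layers in $E$ agree with $r$.

**Lemma 5.** *The map $\pi$ is a submersion at $\theta$. The links of $\pi(\theta)$ correspond bijectively to the essential links of $\theta$. There are arbitrarily small analytic charts $U\cong U_1\times U_2$ centered at $\theta$ in which $F\cap U$ has the form $U_1\times Y$ and $M\cap U=U_1\times\{0\}$, where $\dim U_1=D-\lambda^{\rm ess}(r)$.*

*Proof.* For consecutive necks $s<t$, take $j$ from Lemma 1. Changing $W_j$ by $\Delta$ changes $W_{t\triangleleft s}$ by $W_{t\triangleleft j}\,\Delta\,W_{j-1\triangleleft s}$. This can be any $d_t\times d_s$ matrix, because the left factor is surjective and the right factor is injective. The other components of $\pi$ do not change. So $\pi$ is a submersion at $\theta$.

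Flow bases for $\theta$ restrict to flow bases for $\pi(\theta)$, whose bars are the nonempty sets $P\cap E$. By Lemma 2, an essential link $(P,Q)$ gives a link $(P\cap E,Q\cap E)$.

Conversely, suppose $(P\cap E,Q\cap E)$ is a link. Then $P\setminus Q$ and $Q\setminus P$ contain necks, and we need only show that $P\cup Q$ is an interval. This is clear if $P$ meets $Q$. Otherwise there are consecutive necks $s\in P$ and $t\in Q$, and Lemma 1 puts every layer between them in $P$ or in $Q$. So $(P,Q)$ is an essential link.

By Lemma 4, the rank stratification of $F'$ is trivial at $\pi(\theta)$. An analytic submersion is locally a projection, so pulling back the trivializing chart gives the desired chart. By (F2), the codimension of $S'$ is $\rho(d_L+d_0-\rho)+\lambda^{\rm ess}(r)$. The codimension of $M\cap U$ is the same. ∎

### 5.3 Saturation

**Lemma 6.** *The set $I(r)$ has a greatest element $\hat r$. Every sequence of idle moves from $r$ that cannot be extended ends at $\hat r$. For $u\ge r$ in $\mathcal R$, we have $\hat u=\hat r$ if and only if $u\in I(r)$.*

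*Proof.* Take $U$ in Lemma 5 so small that every rank list on it is at least $r$. By (F3), the rank lists that occur on $M\cap U$ are exactly the members of $I(r)$. As $M\cap U$ is a connected analytic manifold, each rank attains its maximum on a dense open subset. So at some point all the ranks attain their maxima. The rank list of that point is $\hat r$.

If $u\in I(r)$, Lemma 3 gives $\hat u=\hat r$. If moreover $u$ has no idle link, then $I(u)=\{u\}$, so $u=\hat r$. Finally, if $u\ge r$ and $\hat u=\hat r$, then $r\le u\le\hat r$, so $u\in I(r)$. ∎

## 6 Essential Moves Change the Local Topology

In this section, homology has coefficients in $\mathbb Z/2$. The *local homology* of a space $Z$ at a point $x$ is $H_*(Z,Z\setminus\{x\})$. We write $Z^\Gamma$ for the set of fixed points of a group $\Gamma$.

The idea of studying a singularity through the fixed points of a symmetry is well established. Brion [5] and Billey and Braden [2] use it with tori, and Treumann [17] develops it for groups of prime order. Our task is to find a symmetry whose fixed points reveal a given essential link.

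### 6.1 Passing to Fixed Points

We use Smith's theorem in the following form [3, Chapter III, Section 7]. Let an involution $\sigma$ act on a finite-dimensional metrizable space $Z$ and preserve a closed subset $A$. If the mod 2 Čech cohomology of $(Z,A)$ vanishes, then so does that of $(Z^\sigma,A^\sigma)$.

**Lemma 7.** *Let $\Gamma$ be a finite group generated by commuting linear involutions that preserve $F$. Let $K\subseteq F^\Gamma$ be a closed line segment, and let $x\in K$. If the natural map*
$$H_*(F,F\setminus K)\longrightarrow H_*(F,F\setminus\{x\})\tag{6.1}$$
*is an isomorphism, then so is the corresponding map with $F^\Gamma$ in place of $F$.*

*Proof.* Semi-algebraic sets are locally contractible, so their Čech and singular cohomology agree. Moreover, for invariant semi-algebraic sets $A\subseteq Z$, Smith's theorem holds even if $A$ is not closed. To see this, replace the pair by
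$$\bigl(Z\times\{0\}\cup A\times[0,1],\ A\times\{1\}\bigr).$$
This replacement preserves homology and commutes with taking fixed points.

By the exact sequence of a triple, (6.1) is an isomorphism if and only if $H_*(F\setminus\{x\},F\setminus K)=0$. Apply Smith's theorem to this pair, one generator of $\Gamma$ at a time. We obtain $H_*(F^\Gamma\setminus\{x\},F^\Gamma\setminus K)=0$, which is the claim. ∎

### 6.2 Isolating a Relay

Fix flow bases at a point $\theta\in S_r$. Let $(P,Q)=([h,k],[i,l])$ be a link with $P\cup Q\ne[0,L]$, and let $v$ be the rank list that its move produces. Define $\theta_\epsilon$ by changing one weight of $\theta$, so that
$$W_{k+1}e_{P,k}=\epsilon\,e_{Q,k+1}.$$

This is the geometric barcode move of [13], and $\theta_\epsilon\in S_v$ for every $\epsilon\ne0$. Indeed, the change affects only the subnetwork spanned by $P$ and $Q$, and only the products $W_{t\triangleleft s}$ with $h\le s\le k<t\le l$. The total product is not among them. On that subnetwork these products now all have rank one, whereas those with $s<i$ previously had rank zero.

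**Lemma 8.** *If the link $(P,Q)$ is essential, then there is a group $\Gamma$ as in Lemma 7 that fixes every $\theta_\epsilon$, such that for every $\epsilon\ne0$ the local homologies of $F^\Gamma$ at $\theta$ and at $\theta_\epsilon$ are not isomorphic.*

*Proof.* Let $R_1,\ldots,R_m$ be a relay containing $P$ and $Q$. They are consecutive in it, and $m\ge3$ because $P\cup Q\ne[0,L]$. For each bar $R$ outside the relay, consider the element of $G$ that negates the vectors $e_{R,j}$ and fixes all the other basis vectors. Let $\Gamma$ be the group these elements generate. It fixes every $\theta_\epsilon$.

A weight vector is fixed by $\Gamma$ exactly when it is block diagonal, with one block for the relay and one for each other bar. So $F^\Gamma$ is a Cartesian product with one factor for each block. A non-full bar outside the relay contributes a Euclidean space. A full bar contributes the manifold $\{w_L\cdots w_1=1\}\subset\mathbb R^L$. The relay contributes the zero fiber of the subnetwork that it spans.

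Choose a private layer $p_a$ of each $R_a$, with $0=p_1<p_2<\cdots<p_m=L$. In the relay's subnetwork, each layer $p_a$ has width one. Hence the total product of that subnetwork is a product of scalars,
$$f_1f_2\cdots f_{m-1},$$
where $f_a$ is the partial product from layer $p_a$ to layer $p_{a+1}$.

The functions $f_a$ depend on disjoint sets of weights, and they all vanish at $\theta$. Adding $\delta$ to the weight that joins the last vector of $R_a$ to $R_{a+1}$ makes $f_a=\delta$. So their differentials are linearly independent at $\theta$. At $\theta_\epsilon$, one of the functions equals $\epsilon$, and the arguments of the others have not changed. Thus $F^\Gamma$ is locally a union of $m-1$ coordinate hyperplanes at $\theta$, and a union of $m-2$ coordinate hyperplanes at $\theta_\epsilon$.

The complement of $n\ge1$ coordinate hyperplanes has $2^n$ convex components. By Alexander duality, the local homology of their union at the origin has total dimension $2^n-1$. The two total dimensions are therefore $2^{m-1}-1$ and $2^{m-2}-1$. ∎

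### 6.3 From Local Homology to Homeomorphisms

**Lemma 9.** *Suppose an essential move takes $r$ to $v$, and $v\le u$, where $r,u\in\mathcal R$. Then the points of $S_r$ and $S_u$ do not have homeomorphic germs.*

*Proof.* Suppose they do. Let $\theta\in S_r$, and let $T$ be the set of points of $F$ whose germs are homeomorphic to the germ at $\theta$. It is a union of rank strata, and it includes $S_u$.

Choose a maximal $y$ with $S_y\subseteq T$, and a point $\xi\in S_y$. Near $\xi$, the set $T$ coincides with $S_y$. By Lemma 4, $F$ is a product along $T$ near $\xi$. A homeomorphism between open subsets of $F$ preserves membership in $T$, so we can transport this product structure to $\theta$. We obtain an open neighborhood $N$ of $\theta$ in $F$ and a homeomorphism of pairs
$$(N,\ T\cap N)\cong(\mathbb R^n\times Y,\ \mathbb R^n\times\{y_0\}).\tag{6.2}$$

In particular, $T\cap N$ is closed in $N$. As $r\le v\le u$, we have $v\in\mathcal R$, and (F3) gives $S_v\cap N\subseteq\overline{S_u}\cap N\subseteq T$. So for a small $\epsilon>0$, the segment $K$ from $\theta$ to $\theta_\epsilon$ lies in $T\cap N$. Under (6.2) it becomes $K'\times\{y_0\}$ for an arc $K'\subset\mathbb R^n$. Excision and the Künneth formula give
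$$H_*(F,F\setminus K)\cong H_*(\mathbb R^n,\mathbb R^n\setminus K')\otimes H_*(Y,Y\setminus\{y_0\}),$$
and this identification is compatible with replacing $K$ by one of its points.

The complement of any embedded arc in a sphere has the homology of a point [7, Proposition 2B.1]. Hence the first tensor factor maps isomorphically to the local homology of $\mathbb R^n$ at each point of $K'$. So (6.1) is an isomorphism for every $x\in K$.

Take $\Gamma$ from Lemma 8. By Lemma 7, the local homologies of $F^\Gamma$ at $\theta$ and at $\theta_\epsilon$ are both isomorphic to $H_*(F^\Gamma,F^\Gamma\setminus K)$. This contradicts Lemma 8. ∎

## 7 The Canonical Stratification

### 7.1 The Main Theorems

**Theorem 10.** *For $r\le u$ in $\mathcal R$, the following statements are equivalent.*

- **A.** *The points of $S_r$ and $S_u$ have homeomorphic germs.*
- **B.** *They have analytically equivalent germs.*
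- **C.** *$r_{t\triangleleft s}=u_{t\triangleleft s}$ for all necks $s\le t$ of $r$.*
- **D.** *A sequence of idle moves leads from $r$ to $u$.*
- **E.** *$\hat r=\hat u$.*

*Proof.* Lemmas 3 and 6 show that C, D, and E are equivalent, and B clearly implies A.

Assume C, and take the chart of Lemma 5 at a point $\theta\in S_r$. By (F3), $S_u$ meets $M\cap U$. A translation along $U_1$ sends $\theta$ to a point of $S_u$ and preserves $F$ locally. As $G$ is transitive on each rank stratum, B follows.

Finally, assume that A holds and C fails. Take a sequence of moves from $r$ to $u$, and let $r'$ be its last member in $I(r)$. By Lemma 3, the next move is essential. As C implies B, the points of $S_{r'}$ have germs homeomorphic to those of $S_r$, hence to those of $S_u$. This contradicts Lemma 9. ∎

**Theorem 11.** *The canonical strata have the following properties.*

- **(a)** *Each $C_z$ is an analytic submanifold in which $S_z$ is open and dense. For every $r$ with $\hat r=z$,*
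$$\dim C_z=d_\theta-\rho\,(d_L+d_0-\rho)-\lambda^{\rm ess}(r).$$
- **(b)** *For saturated $y$ and $z$, the conditions $C_y\subseteq\overline{C_z}$, $\ C_y\cap\overline{C_z}\ne\emptyset$, and $y\le z$ are equivalent.*
- **(c)** *The partition of $F$ into canonical strata is trivial at every point. It is a Whitney stratification.*
- **(d)** *Every connected subset of $F$ whose points all have homeomorphic germs lies in a single canonical stratum.*

*Proof.* Let $\theta\in S_r$, and take a chart $U$ from Lemma 5 on which every rank list is at least $r$.

(a) By Lemma 6, $C_{\hat r}\cap U=M\cap U$. So Lemma 5 shows that $C_{\hat r}$ is a manifold and gives its dimension. Every rank list on $C_z$ is at most $z$. Hence $S_z$ is dense in $C_z$ by (F3), and it is open because ranks cannot drop under small perturbations.

(d) By Theorem 10, every point of $F\cap U$ whose germ is homeomorphic to the germ at $\theta$ has saturation $\hat r$. So the saturation is locally constant on the given subset, and hence constant.

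(c) Each sheet $U_1\times\{\xi\}$ of $F\cap U$ is connected, and its points have homeomorphic germs. By (d), it lies in one canonical stratum. Thus every canonical stratum is a product in this chart, and the partition is trivial at $\theta$. Whitney's conditions are invariant under diffeomorphisms and under products with a manifold. They therefore reduce to the conditions for a semi-analytic manifold at a single point of its closure, which always hold by the curve selection lemma.

(b) By (a), $\overline{C_z}=\overline{S_z}$. If $y\le z$, then every rank list on $C_y$ is at most $z$, so $C_y\subseteq\overline{C_z}$. If $C_y$ meets $\overline{C_z}$, then by (c) a nonempty open subset of $C_y$ lies in $\overline{S_z}$. That subset meets $S_y$, so $y\le z$. ∎

The connected components of the canonical strata are thus exactly the maximal connected subsets of $F$ on which the local topology is constant. Every homeomorphism of $F$ permutes them. By (c), they also form a locally trivial Whitney stratification. By (d) and the Thom–Mather theorem [10], every Whitney stratification of $F$ with connected strata refines this one. The same holds for every stratification with connected strata along which $F$ is topologically trivial.

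### 7.2 Two Consequences

**Corollary 12.** *For $\theta\in F$, the following are equivalent: $F$ is a topological manifold near $\theta$; $F$ is an analytic submanifold near $\theta$; every relay of $\theta$ has at most two bars.*

*Proof.* In a relay with three or more bars, two consecutive bars form an essential link whose move stays in $\mathcal R$. By Lemma 9 and (F3), points arbitrarily close to $\theta$ have a different local topology. So $F$ is not a topological manifold near $\theta$.

If every relay has at most two bars, then every essential link has union $[0,L]$. By Lemma 5, every move of $\pi(\theta)$ creates a full bar. By (F3), $F'=S'$ near $\pi(\theta)$. Hence $F=M$ near $\theta$, where $M$ is an analytic submanifold. ∎

**Corollary 13.** *Suppose $\rho<\min_jd_j$. The rank strata are the canonical strata if and only if every hidden layer has width $\min_jd_j$.*

*Proof.* If every hidden layer has the minimum width, then every layer is a neck, and no link is idle.

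Otherwise, some hidden layer $j$ is wider than a neighboring layer. By symmetry, assume $d_{j-1}<d_j$. Take $\rho$ full bars, $d_{j-1}-\rho$ copies of $[j-1,j]$, and enough one-layer bars to fill every layer. Then $j$ is not a neck, so the link $([j,j],[j+1,j+1])$ is idle. ∎

### 7.3 Counting the Connected Components of a Stratum

Let $z$ be saturated. Form a matrix $A_z$ over $\mathbb Z/2$ with one row for each non-full bar and one column for each neck. Omit column $0$ if $d_0=\rho$, and omit column $L$ if $d_L=\rho$. An entry is $1$ if the bar contains the neck, and $0$ otherwise.

**Theorem 14.** *The canonical stratum $C_z$ has $2^{\dim\operatorname{null}A_z}$ connected components.*

*Proof.* All points of $C_z$ have the same set $E$ of necks, so one contraction $\pi$ serves for them all. By Lemmas 5 and 6, $\pi:C_z\to S'$ is an open map. Let $G'$ be the analogue of $G$ for the contracted network. As $G$ maps onto $G'$, we have $\pi(S_z)=S'$. We first show that $\pi:C_z\to S'$ has connected fibers, so that $C_z$ and $S'$ have equally many components.

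Let $\theta\in C_z$ and $\theta'=\pi(\theta)$. For each pair $s<t$ of consecutive necks, choose $j$ for $\theta$ as in Lemma 1. Let $O$ be the set of points of $\pi^{-1}(\theta')$ at which all the matrices $W_{j-1\triangleleft s}$ are injective and all the matrices $W_{t\triangleleft j}$ are surjective.

The set $O$ is connected. Indeed, choose $W_m$ successively for $s<m<j$. Each must be injective on a given subspace of dimension $d_s$, and the matrices with this property form a connected open set because $d_m>d_s$. Choose $W_t,\ldots,W_{j+1}$ symmetrically. Then $W_j$ ranges over a nonempty affine subspace of constant dimension, which depends continuously on the earlier choices.

At each point of $O$, every $B_m$ with $m\notin E$ properly includes some $B_f$ with $f\in E$, and the inclusions among the layers in $E$ are the same as at $\theta$. So the set of necks is $E$ throughout $O$. By Theorem 10, the saturation is locally constant on $O$, and hence $O\subseteq C_z$. Also, $O$ includes the nonempty set $S_z\cap\pi^{-1}(\theta')$, because $z$ is at least the rank list of $\theta$. So the fiber over $\theta'$ is a union of connected sets with a common point.

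It remains to count the components of the $G'$-orbit $S'$. They correspond to the components of $G'$ modulo those that meet the stabilizer of $\theta'$. For $g\in G'$, let $\sigma_*$ be the sign of the determinant of $g_L$ on the columnspace of $W$, and let $\sigma_j=\sigma_*\operatorname{sign}\det g_j$ for $j\in E$. The equation $g_LW=Wg_0$ says that in suitable bases, $g_0$ and $g_L$ are block triangular and share one $\rho\times\rho$ diagonal block. So these signs determine the component of $g$. They are arbitrary, except that $\sigma_*=1$ if $\rho=0$, $\sigma_0=1$ if $d_0=\rho$, and $\sigma_L=1$ if $d_L=\rho$.

The stabilizer is the automorphism group of $\theta'$, viewed as a quiver representation. Each bar spans an indecomposable summand with endomorphism ring $\mathbb R$. So the endomorphism algebra modulo its radical is a product of real matrix algebras, one for each distinct interval. Consequently, every component of the stabilizer contains an element that simply negates the vectors of some bars. Negating a full bar flips only $\sigma_*$. Negating any other bar flips $\sigma_j$ for the necks $j$ that it contains. The quotient group therefore has order $2^{\dim\operatorname{null}A_z}$. ∎

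## 8 Enumerating the Irreducible Components

The group $G$ is a Zariski-open subset of a linear space, so the Zariski closure of each orbit $S_z$ is irreducible. By (F3), the Euclidean closure $\overline{S_z}$ is already algebraic. Hence the irreducible components of $F$ are the sets $\overline{S_z}=\overline{C_z}$ with $z$ maximal in $\mathcal R$. By (F3) again, $z$ is maximal exactly when every link has union $[0,L]$. Facts (F1)–(F3) also hold over $\mathbb C$ [12], so this section applies equally to the complex fiber.

Put $n_j=d_j-\rho$. Call a non-full bar a *source* if it contains $0$, a *sink* if it contains $L$, and *inner* otherwise. (A similar division is used in [9] for the top-dimensional components.) Let $a_j$, $b_j$, and $c_j$ count the sources, sinks, and inner bars that contain $j$. Then
$$n_0=a_0\ge\cdots\ge a_L=0,\qquad 0=b_0\le\cdots\le b_L=n_L,\qquad c_j=n_j-a_j-b_j\ge0.\tag{8.1}$$

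**Lemma 15.** *The maximal rank lists correspond bijectively to the pairs of integer sequences $(a,b)$ that satisfy (8.1) and*
$$c_j>0\ \Longrightarrow\ a_j=a_{j-1}\ \text{ and }\ b_j=b_{j+1}.\tag{8.2}$$

*Proof.* A full bar belongs to no link, a source is never the second bar of a link, and a sink is never the first. So a rank list is maximal exactly when no link involves an inner bar.

The sequences $a$ and $b$ determine the sources and sinks. Given $c$, there is exactly one family of inner bars with no links among them. Indeed, in such a family the inclusion-maximal intervals must be the maximal runs of layers with $c_j>0$, and we can remove one copy of each and continue by induction. The family built this way has no links.

A source $[0,k]$ is linked to an inner bar exactly when that bar contains $k+1$. An inner bar is linked to a sink $[i,L]$ exactly when it contains $i-1$. Condition (8.2) says that neither occurs. ∎

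**Theorem 16.** *The irreducible components of $F$ correspond bijectively to the choices of layers $0=j_0<j_1<\cdots<j_p=L$ and integers $x_1,\ldots,x_p$ such that*
$$\max\{n_{j_{t-1}},n_{j_t}\}\le x_t<\min_{j_{t-1}<j<j_t}n_j\quad(1\le t\le p),\qquad\sum_{t=1}^px_t=\sum_{t=0}^pn_{j_t},\tag{8.3}$$
*where an empty minimum is $\infty$. The corresponding component has dimension $D-\lambda$, where*
$$\lambda=\sum_{t=1}^p\binom{x_t}2-\sum_{t=0}^p\binom{n_{j_t}}2 .$$

*Proof.* Given $(a,b)$ as in Lemma 15, let $j_0<\cdots<j_p$ be the layers with $c_j=0$. They include $0$ and $L$. Write $\alpha_t=a_{j_t}$ and $\beta_t=b_{j_t}$, so that $\alpha_t+\beta_t=n_{j_t}$. Put $x_t=\alpha_{t-1}+\beta_t$. Then
$$\alpha_{t-1}-\alpha_t=x_t-n_{j_t},\qquad\beta_t-\beta_{t-1}=x_t-n_{j_{t-1}}.\tag{8.4}$$
So the monotonicity of $a$ and $b$ gives the lower bounds in (8.3). For $j_{t-1}<j<j_t$, condition (8.2) gives $a_j=\alpha_{t-1}$ and $b_j=\beta_t$. Hence $c_j=n_j-x_t$, which gives the upper bounds. Summing the first identity of (8.4) gives the equation in (8.3).

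Conversely, given a solution of (8.3), define $\alpha$ and $\beta$ by (8.4), starting from $\alpha_0=n_0$ and $\beta_0=0$. By induction, $\alpha_t+\beta_t=n_{j_t}$ and $\alpha_{t-1}+\beta_t=x_t$. The equation in (8.3) gives $\alpha_p=0$, and so $\beta_p=n_L$. Set $a_j=\alpha_{t-1}$ and $b_j=\beta_t$ for $j_{t-1}<j<j_t$. The resulting sequences satisfy (8.1) and (8.2), and $c_j=0$ exactly at the chosen layers. The two constructions are inverse to each other.

By (F2), it remains to count the links. A source $[0,k]$ is linked to exactly those sinks that contain $k+1$. Using $\alpha_p=\beta_0=0$, we obtain
$$\lambda=\sum_{t=1}^p(\alpha_{t-1}-\alpha_t)\beta_t=\frac12\sum_{t=1}^p(\alpha_{t-1}+\beta_t)^2-\frac12\sum_{t=0}^p(\alpha_t+\beta_t)^2 .$$
The equation in (8.3) converts this expression to the stated one. ∎

There can be exponentially many components, but they can be counted with one multiplication of series for each hidden layer. Write $\langle x\rangle=y^xq^{\binom x2}$, where $y$ and $q$ are indeterminates. For $i<k$, define a Laurent series $\Phi_{ik}$ in $y$ as follows. Set
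$$\Phi_{i,i+1}=\sum_{x\ge\max\{n_i,n_{i+1}\}}\langle x\rangle .$$
For $k>i+1$, let $j$ be a narrowest layer strictly between $i$ and $k$, and set
$$\Phi_{ik}=\frac{\Phi_{ij}\,\Phi_{jk}}{\langle n_j\rangle}+\sum_{\max\{n_i,n_k\}\le x<n_j}\langle x\rangle .$$

**Corollary 17.** *The number of irreducible components of $F$ of dimension $D-\lambda$ is the coefficient of $y^0q^\lambda$ in $\Phi_{0L}/(\langle n_0\rangle\langle n_L\rangle)$.*

*Proof.* We claim that $\Phi_{ik}$ is the sum of $\prod_{t=1}^p\langle x_t\rangle\big/\prod_{t=1}^{p-1}\langle n_{j_t}\rangle$ over all choices $i=j_0<\cdots<j_p=k$ and $x_1,\ldots,x_p$ that satisfy the inequalities in (8.3). The choices with $p=1$ give the explicit sum in the definition.

If $p>1$, then $j$ must be a chosen layer. Otherwise $j$ lies between two consecutive chosen layers, both narrower than $j$ by (8.3). At least one of them lies strictly between $i$ and $k$, contrary to the choice of $j$. So the choices with $p>1$ split at $j$, and the claim follows by induction. Taking the coefficient of $y^0$ imposes the equation in (8.3), and Theorem 16 applies. ∎

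For example, take $W=0$ and widths $(5,5,6,6,6,6)$. Five components of codimension $19$ are reported in [9, 12]. There are $126$ components in all, and their codimensions have the generating polynomial
$$5q^{19}+30q^{20}+14q^{21}+32q^{22}+12q^{23}+12q^{24}+5q^{25}+12q^{26}+4q^{30}.$$
For the widths $(8,7,5,9,5,8)$ studied in [9], there are $57$ components, four of which have the least codimension, $23$.

## 9 Linear Neural Networks with Skip Connections

Consider a network with widths $w_0,\ldots,w_L$ in which each layer $i<L$ feeds all the layers $i+1,\ldots,\kappa(i)$. The *reach* $\kappa(i)\in[i+1,L]$ is arbitrary. The network computes
$$x_j=\sum_{i<j\le\kappa(i)}A_{ji}\,x_i,\qquad 1\le j\le L,$$
and all the matrices $A_{ji}$ are trainable. This class includes densely connected networks and networks with all skip connections up to a given length.

We rewrite such a network as an ordinary one by the standard device of storing each activation until its last use. Put
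$$V_j'=\bigoplus_{i<j<\kappa(i)}\mathbb R^{w_i},\qquad V_j=\mathbb R^{w_j}\oplus V_j',\qquad d_j=\dim V_j .$$
Then $V_0=\mathbb R^{w_0}$, $V_L=\mathbb R^{w_L}$, and $V_{j-1}$ holds exactly the activations that feed layer $j$. Let $p_j:V_j\to V'_j$ and $\Pi_j:V_{j-1}\to V'_j$ be the coordinate projections.

In the ordinary network with widths $d_j$, the weight space of the skip network becomes the affine subspace
$$\mathcal A=\{\theta:\ p_jW_j=\Pi_j\ \text{ for }1\le j\le L\}.$$
The remaining rows of $W_j$ hold the matrices $A_{ji}$. The skip network's fiber is $F\cap\mathcal A$.

**Theorem 18.** *The nonempty sets $C_z\cap\mathcal A$ partition $F\cap\mathcal A$ into analytic manifolds. The one through a point with rank list $r$ has codimension $\rho(w_L+w_0-\rho)+\lambda^{\rm ess}(r)$ in $\mathcal A$. Statements (b), (c), and (d) of Theorem 11 hold for this partition of $F\cap\mathcal A$.*

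*Proof.* We show that $\mathcal A$ is transverse to the $G$-orbit of each $\theta\in\mathcal A$. An infinitesimal change of bases $(\xi_L,\ldots,\xi_0)$ displaces $W_j$ by $\xi_jW_j-W_j\xi_{j-1}$. So it suffices, given arbitrary maps $Y_j:V_{j-1}\to V'_j$, to solve
$$p_j\xi_jW_j-\Pi_j\xi_{j-1}=Y_j\qquad(1\le j\le L)\tag{9.1}$$
with $\xi_0=0$ and $\xi_L=0$.

Set $\xi_L=0$. As each $\Pi_j$ is surjective, we can solve for $\xi_{L-1},\ldots,\xi_0$ in that order. Now let $\eta_j$ act as $\xi_0$ on the summand $\mathbb R^{w_0}$ of $V_j$, if that summand is present, and as zero on the other summands. Then $\eta_0=\xi_0$, $\eta_L=0$, and $p_j\eta_jW_j=\Pi_j\eta_{j-1}$. Hence $\xi-\eta$ is the desired solution of (9.1).

By transversality, there is an analytic submanifold $\Sigma\subset G$ through the identity, of dimension $\operatorname{codim}\mathcal A$, such that $(g,\zeta)\mapsto g\zeta$ identifies a neighborhood of $(1,\theta)$ in $\Sigma\times\mathcal A$ with a neighborhood of $\theta$. In these coordinates,
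$$F=\Sigma\times(F\cap\mathcal A),\qquad C_z=\Sigma\times(C_z\cap\mathcal A).$$
This gives the manifold property, the codimension, and (b). Points with homeomorphic germs in $F\cap\mathcal A$ have homeomorphic germs in $F$, which gives (d).

For (c), take a chart at $\theta$ from Theorem 11(c). Given $\zeta\in\mathcal A$ near $\theta$ and a small vector $a$, translate $\zeta$ by $a$ along $U_1$, then project the result to $\mathcal A$ along $\Sigma$. Both steps preserve the canonical strata and the complement of $F$. The resulting map $\phi(a,\zeta)$ satisfies the hypotheses of Lemma 4 in $\mathcal A$. So the partition is trivial at $\theta$, and Whitney's conditions follow as before. ∎
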